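# Random visit times and the recovery of a growth curve under errors indexed by the visit number

Claude

*Autonomous unpublished manuscript*

**Summary**

In some longitudinal models the mean depends on the time at which a visit takes place, whereas the error depends on the visit number. We ask whether this distinction can replace assumptions on the decay of correlation. Each of $n$ visits is drawn from its own window of length of order $1/n$, independently of the errors, with a known density comparable to the uniform one. The mean has Hölder smoothness $p$ and a known baseline value. Given only a bound $\tau\in[1/n,1]$ on the root mean square of successive error differences, we find the minimax rate for every fixed number of subjects, including one. For fractional Brownian or Matérn errors of index $H$ attached to the scheduled times, uniformly consistent estimation is possible if and only if $H>1/2$ and $p>\max\{1/(2H_1),(1+H_1)/(1+2H_1)\}$, where $H_1=\min(H,1)$. When $\tau\ge n^{-\min(p,1)}$, we also obtain the rate for any number of subjects and a bandwidth rule that does not use $\tau$. Finally, we give a rate-optimal test for a group effect with a fixed number of subjects.

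*Keywords:* Kernel estimation; Jittered design; Nonstationary errors; Minimax rates; Group effects.

## 1 INTRODUCTION

Observing the same subjects more often does not usually remove the error in an estimated growth curve. When the errors are sampled from a continuous process, smoothing a fixed number of curves is in general inconsistent (Hart and Wehrly, 1986; Fraiman and Meloche, 1994). For $m$ subjects observed at $n$ independent random times, Cai and Yuan (2011) obtain the minimax rate $m^{-1}+(mn)^{-2p/(2p+1)}$, whose first term does not improve with $n$.

Ferreira, Núñez-Antón and Rodríguez-Póo, in *Two-stage nonparametric regression for longitudinal data* (FNR below), avoid this obstacle by using a discrete covariance $\gamma(j,s)$ subject to summability conditions. Their model has another feature, which their estimator does not exploit. The mean is evaluated at a random time near the scheduled visit, but the covariance depends only on the visit numbers $j$ and $s$. We ask whether this feature alone allows consistent estimation from a fixed number of subjects.

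It does, above a sharp smoothness threshold. Moving a visit inside its window changes the mean but not the error, so the data reveal the shape of the mean within windows. The levels in consecutive windows must then be matched by continuity, and the matching errors accumulate over $n-1$ boundaries. A staircase, flat except near these boundaries, turns out to be the hardest curve to detect.

Randomness of the design is known to help against dependence. Long memory slows estimation on a fixed grid (Hall and Hart, 1990), but Efromovich (1999) and Yang (2001) show that an i.i.d. design confines its effect essentially to the overall level. There, each design point ranges over the whole interval; here it moves by $O(1/n)$, and the order of the visits never changes. Datta and Stein (2025) use differences to estimate a regression slope under spatial confounding, when the exposure is less than half a degree smoother than the confounder in dimension one. Our condition $H>1/2$ is the analogue of theirs, while the conditions on $p$ arise only for a nonparametric mean. Variation in visit times has also been used in parametric models to separate development from practice effects (McArdle and Woodcock, 1997). We know of no earlier minimax rates for the nonparametric problem considered here.

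Section 2 gives the model, and Section 3 the estimator and its risk bound. Section 4 contains the minimax rates. Bandwidth selection and the group effect are treated in Sections 5 and 6. The proofs are in the Appendix.

## 2 STATISTICAL MODEL AND HYPOTHESES

We first consider one group, with complete data

$$Y_{ij}=\mu(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n,\quad n\ge2. \tag{1}$$

In the notation of FNR, $\mu=r+r_G$ is the sum of the common and group effects. For the times, we assume:

- **(T.1)** Points $0=s_0<\dots<s_n=1$ define windows $I_j=(s_{j-1},s_j]$, with $0$ included in $I_1$. The $t_{ij}$ are independent, with densities $g_j=nf\,1_{I_j}$, where $f$ is known and $\kappa^{-1}\le f\le\kappa$.

Thus $1/(\kappa n)\le|I_j|\le\kappa/n$. The scheduled time $z_j$ is the midpoint of $I_j$, and we put $d_0=1/(2\kappa n)$. For fixed $m$, knowledge of $f$ can be replaced by:

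- **(T.2)** $|f(x)-f(y)|\le\kappa|x-y|^{1/2}$.

Let $p>0$, $\ell=\lceil p\rceil-1$ and $q=\min(p,1)$. Write $\|\mu\|_{(p)}$ for the largest of $\sup|\mu^{(k)}|$, $0\le k\le\ell$, and the Hölder constant of order $p-\ell$ of $\mu^{(\ell)}$.

- **(R.1)** $\mu$ belongs to $\Sigma_p=\{\mu:\mu(0)=0,\ \|\mu\|_{(p)}\le1\}$.

In particular, $|\mu(x)-\mu(y)|\le|x-y|^q$. The condition $\mu(0)=0$ fixes the level, which the jitter cannot reveal. The baseline scores in the cochlear implant study of FNR are all zero.

For the errors, with $1/n\le\tau\le1$, we use:

- **(E.1)** The array $\epsilon=(\epsilon_{ij})$ is independent of the times.
- **(E.2)** $\mathrm E(\epsilon_{i,j+1}-\epsilon_{ij})^2\le\tau^2$ for all $i$ and $j<n$.
- **(E.3)** The rows of $\epsilon$ are independent and centred, with a common covariance $\gamma$ such that $\gamma(j,j)\le1$.

The law of the errors may depend on $n$. Let $R$ be the minimax value of $\mathrm E\|\hat\mu-\mu\|_2^2$ over $\Sigma_p$ and all error laws satisfying (E.1)–(E.3). Let $R^*\ge R$ be the same quantity without (E.3).

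**Remark 1.** No decay of correlation is required. Without (E.3), the errors may also contain a nonrandom practice effect shared by all subjects.

Constants $C,c>0$, and those implicit in $\asymp$, depend only on $p$, $\kappa$ and the kernel. In statements about fixed $m$ they may also depend on $m$, and in Corollary 1 on $H$.

## 3 KERNEL ESTIMATORS AND FIRST PROPERTIES

We use a one-sided kernel and two bandwidths:

- **(K.1)** $K$ is bounded and supported on $[0,1]$, with $\int K=1$ and $\int x^kK(x)dx=0$ for $1\le k\le\ell$.
- **(H.1)** $0<h\le d\le d_0$.

Write $K_h(x)=h^{-1}K(x/h)$ and $\bar\epsilon_j=m^{-1}\sum_i\epsilon_{ij}$.

The first stage estimates $\mu(t)+\bar\epsilon_j$ for $t\in I_j$. Let $j'=j+1$ if $j<n$, and $j'=n-1$ if $j=n$. Let $\nu=1$ if $t\le z_j$, and $\nu=-1$ otherwise. Define

$$\tilde\mu(t)=\frac1m\sum_{i=1}^m\left[Y_{ij'}+\frac{K_h\{\nu(t_{ij}-t)\}}{g_j(t_{ij})}(Y_{ij}-Y_{ij'})\right]. \tag{2}$$

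The second stage estimates the jumps $\bar\epsilon_{k+1}-\bar\epsilon_k$. Put $D_{ik}=Y_{i,k+1}-Y_{ik}$ and

$$L^-_{ik}(h)=\frac{K_h(s_k-t_{ik})}{g_k(t_{ik})},\qquad L^+_{ik}(h)=\frac{K_h(t_{i,k+1}-s_k)}{g_{k+1}(t_{i,k+1})}, \tag{3}$$

$$W_{ik}=L^-_{ik}(h)L^+_{ik}(d)+L^-_{ik}(d)L^+_{ik}(h)-L^-_{ik}(d)L^+_{ik}(d).$$

The final estimator is

$$\hat\mu(t)=\tilde\mu(t)-\tilde\mu(0)-\sum_{k<j}\hat\Delta_k\quad(t\in I_j),\qquad \hat\Delta_k=\frac1m\sum_{i=1}^mW_{ik}D_{ik}. \tag{4}$$

The weights combine one-sided estimation of a jump (Hahn et al., 2001) with marginal integration (Linton and Nielsen, 1995). The bandwidth $h$ controls the bias. The bandwidth $d$ restricts attention to close pairs of visits, so that roughness of $\mu$ adds little variance. Close pairs serve a similar purpose in variance estimation (Shen et al., 2020).

**Theorem 1** *Assume (T.1), (R.1), (E.1), (K.1) and (H.1), and let*

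$$T^2=\frac1{m(n-1)}\sum_i\sum_{k<n}(\epsilon_{i,k+1}-\epsilon_{ik})^2 .$$

*Then, for every $t\in[0,1]$,*

$$\mathrm E\big[\{\hat\mu(t)-\mu(t)\}^2\mid\epsilon\big]\le C\left\{n^2h^{2p}+\frac{T^2+n^{-2}+d^{2q}}{mnhd}\right\}. \tag{5}$$

*If (T.2) holds and each $g_j$ in (2) and (3) is replaced by $1/|I_j|$, then (5) holds with $m$ replaced by 1 on its right side.*

**Remark 2.** The bound holds for every realization of the errors. All the averaging comes from the visit times.

## 4 OPTIMAL RATES

Our main result concerns a fixed number of subjects.

**Theorem 2** *Assume (T.1), and fix $m\ge1$ and $p>0$. Uniformly in $n\ge2$ and $1/n\le\tau\le1$,*

$$R\asymp R^*\asymp\Psi_n(\tau):=\min\Big\{1,\ n\tau^2+\big[n\tau^{2p-1}(\tau+n^{-p})\big]^{2/(2p+1)}\Big\}.$$

*The rate is attained by (4) when $\Psi_n(\tau)<1$, and by the zero estimator otherwise. Under (T.2), knowledge of $f$ is unnecessary.*

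The lower bound also holds for familiar covariances, even when they are known.

**Corollary 1** *Assume (T.1) and (E.1), and fix $m$. Let $\epsilon_{ij}=X_i(z_j)$, where the $X_i$ are independent copies of either*

- *standard fractional Brownian motion of index $H\in(0,1)$; or*
- *the centred, unit-variance Gaussian Matérn process with spectral density proportional to $(1+\omega^2)^{-H-1/2}$, $H>0$.*

*The minimax risk over $\Sigma_p$ for this error law tends to zero if and only if $H>1/2$ and*

$$p>\begin{cases}1/(2H),&1/2<H\le1/\sqrt2,\\ (1+H)/(1+2H),&1/\sqrt2\le H\le1,\\ 2/3,&H\ge1.\end{cases}$$

*Otherwise it is bounded away from zero. For $H<1$ it is of order $n^{-\max(\beta,0)}$, where*

$$\beta=\min\left\{2H-1,\ \frac{2(2Hp-1)}{2p+1},\ \frac{2\{(2H+1)p-H-1\}}{2p+1}\right\}.$$

**Remark 3.** The three exponents have different sources. The first is the cost of estimating a straight line. The second comes from a staircase hidden by the errors. The third comes from a staircase hidden by rough fluctuations of $\mu$ itself.

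**Remark 4.** Attaching the errors to the schedule is essential. Let $b_i$ be independent $N(0,1)$ variables. With errors $b_iz_j$, Theorem 1 gives consistency from one subject for every $p>2/3$. With errors $b_it_{ij}$, which differ from these by $O_p(1/n)$, the laws under $\mu=0$ and $\mu(t)=\theta t$ have Kullback–Leibler divergence at most $m\theta^2/2$. No estimator is then uniformly consistent for fixed $m$.

**Remark 5.** The pooled Nadaraya–Watson estimator misses this effect for every bandwidth. Let $A$ be a linear smoother whose weights depend only on the times, are nonnegative and sum to one. For $\mu(t)=t$ and $\epsilon=0$, its risk is $\mathrm E\|A(t_{ij})-\mu\|_2^2$. For $\mu=0$ and $\epsilon_{ij}=b_iz_j$, its risk is at least $m^{-1}\mathrm E\|A(z_j)\|_2^2$. Since $\|A(t_{ij})-A(z_j)\|_2\le\kappa/n$, one of these risks is at least $c/m$ for large $n$.

For fixed $m$, Theorem 2 requires $\tau=o(n^{-1/2})$ for consistency, which excludes measurement error of fixed size. The next theorem covers such errors by allowing $m$ to grow. Define

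$$J(\tau)=\frac{n\tau^2}m+\left(\frac{n\tau^{2p}}{m^p}\right)^{2/(2p+1)}.$$

**Theorem 3** *Assume (T.1). Uniformly in $m\ge1$, $n\ge2$ and $n^{-q}\le\tau\le1$,*

$$R^*\asymp\min\{1,J(\tau)\},\qquad R\asymp\min\left\{\frac1m,J(\tau)\right\}+\left(\frac{\tau^2}{mn}\right)^{2p/(2p+1)}.$$

**Remark 6.** At $\tau=1$, the order of $R$ is that found by Cai and Yuan (2011). Within the range of the theorem, $R=o(1/m)$ exactly when $n\tau^2\to0$ and $mn^2\tau^{4p}\to0$. At $\tau=1$, the result for $R^*$ says that a time trend can be separated from arbitrary bounded practice effects exactly when $n=o(m^q)$.

**Remark 7.** For $p\ge1$, Theorem 3 covers all $\tau\in[1/n,1]$. We do not determine the dependence on growing $m$ when $p<1$ and $\tau<n^{-p}$.

## 5 SELECTION OF THE SMOOTHING PARAMETER

In the range of Theorem 3, the bandwidth can be chosen without knowing $\tau$, although we still take $p$ as known. Put

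$$\hat\tau^2=n^{-2q}+\frac1{m(n-1)}\sum_i\sum_{k<n}D_{ik}^2 .$$

Take $d=d_0$. Let $\hat h$ be the largest number $2^{-l}d_0$, $l=0,1,\dots$, not exceeding $\{\hat\tau^2/(mn^2)\}^{1/(2p+1)}$.

**Theorem 4** *Assume (T.1), (R.1), (K.1), (E.1) and (E.2), with $n^{-q}\le\tau\le1$. The estimator (4) with bandwidths $(\hat h,d_0)$, truncated to $[-1,1]$, has mean integrated square error at most $C\min\{1,J(\tau)\}$.*

## 6 TESTING FOR THE GROUP EFFECT

Consider two groups of $m$ subjects, with curves $\mu_A=r+r_A$ and $\mu_B=r-r_A$. The windows are common to both groups, but the time densities may differ. The times of all $2m$ subjects are independent of one another and of the errors. We estimate the group effect by $\hat r_A=(\hat\mu_A-\hat\mu_B)/2$, using the estimators of Theorem 2.

**Theorem 5** *Fix $m$. Suppose each group satisfies (T.1), (R.1) and (E.1)–(E.3), with $1/n\le\tau\le1$. There are constants $C_0,c_0>0$ such that:*

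*(i) For $0<\alpha<1$, the test rejecting $r_A=0$ when $\|\hat r_A\|_2^2>C_0\Psi_n(\tau)/\alpha$ has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $\|r_A\|_2^2>4C_0\Psi_n(\tau)/\alpha$.*

*(ii) For every test of $r_A=0$ against $\|r_A\|_2^2\ge c_0\Psi_n(\tau)$, the two worst-case error probabilities sum to at least $1/2$.*

Thus one subject per group suffices for a consistent test when $\Psi_n(\tau)\to0$. A test that permutes subjects, such as that of FNR, cannot give a P-value below $1/2$ in that case.

## APPENDIX

**Proof of Theorem 1:** We treat the two stages in separate lemmas. Throughout this proof, expectations are conditional on $\epsilon$. By (T.1) and (K.1), each kernel weight in (2) and (3) with bandwidth $h$ has mean one, bounded absolute mean, and second moment at most $C/(nh)$. Taylor's formula gives

$$\left|\int K(x)\mu(t\pm hx)\,dx-\mu(t)\right|\le Ch^p. \tag{6}$$

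**Lemma 1** *For $t\in I_j$,*

$$\mathrm E\{\tilde\mu(t)-\mu(t)-\bar\epsilon_j\}^2\le Ch^{2p}+\frac{C}{mnh}\left\{\frac1m\sum_i(\epsilon_{ij}-\epsilon_{ij'})^2+n^{-2q}\right\}.$$

**Proof of Lemma 1:** Let $V_i$ be the weight in (2). It has mean one and is independent of $t_{ij'}$. The $i$th summand therefore has mean $\mathrm E(V_iY_{ij})=\epsilon_{ij}+\mu(t)+O(h^p)$, by (6).

This summand also equals $Y_{ij}+(V_i-1)(Y_{ij}-Y_{ij'})$. We have $\operatorname{var}(Y_{ij})\le Cn^{-2q}$ and $|Y_{ij}-Y_{ij'}|\le|\epsilon_{ij}-\epsilon_{ij'}|+Cn^{-q}$. The bound on $\mathrm EV_i^2$ and independence over $i$ complete the proof. ∎

**Lemma 2** *For every $j$,*

$$\mathrm E\Big\{\sum_{k<j}\hat\Delta_k-(\bar\epsilon_j-\bar\epsilon_1)\Big\}^2\le Cn^2h^{2p}+\frac{C(T^2+d^{2q})}{mnhd}.$$

**Proof of Lemma 2:** Independence of the times gives

$$\mathrm E(W_{ik}\mid t_{ik})=L^-_{ik}(h),\qquad \mathrm E(W_{ik}\mid t_{i,k+1})=L^+_{ik}(h).$$

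By (6), both $\mathrm E\{W_{ik}\mu(t_{ik})\}$ and $\mathrm E\{W_{ik}\mu(t_{i,k+1})\}$ equal $\mu(s_k)+O(h^p)$. Hence $\mathrm E(W_{ik}D_{ik})=\epsilon_{i,k+1}-\epsilon_{ik}+O(h^p)$, and the total bias is $O(nh^p)$.

Next, $\mathrm EW_{ik}^2\le C/(n^2hd)$. When $W_{ik}\ne0$, the two times are at most $2d$ apart, so

$$|D_{ik}|\le|\epsilon_{i,k+1}-\epsilon_{ik}|+(2d)^q. \tag{7}$$

The variables $W_{ik}D_{ik}$ are independent over $i$ and 1-dependent over $k$. The variance is therefore at most $3m^{-2}\sum_{i,k}\mathrm E(W_{ik}D_{ik})^2$, which gives the result. ∎

To obtain (5), apply Lemma 1 at $t$ and at $0$, and add Lemma 2. The terms from Lemma 1 are absorbed because

$$\frac1m\sum_i(\epsilon_{ij}-\epsilon_{ij'})^2\le nT^2\le\frac{T^2}d,\qquad n^{-2q}\le\frac{n^{-2}+d^{2q}}d.$$

For the last inequality, use $n^{-2}/d\ge1/n$ if $q\ge1/2$, and $d^{2q-1}\ge1$ otherwise.

Under (T.2), $|I_j|g_j=1+O(n^{-1/2})$ uniformly on $I_j$. Replacing $g_j$ by $1/|I_j|$ thus multiplies every $V_i$ and $W_{ik}$ by $1+O(n^{-1/2})$. The variance bounds keep their order. By (7) and $\mathrm E|W_{ik}|\le C$, the additional squared bias in Lemma 2 is at most $Cn(T^2+d^{2q})$. In Lemma 1 it is at most $C(T^2+n^{-1})$. Since $n\le1/(nhd)$, both are covered by (5) with $m=1$. ∎

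**Preliminaries for the lower bounds:** We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Le Cam's bound.* Suppose two priors have supports at $L^2$ distance at least $\delta$, and their data laws are within $1/2$ in total variation. Then the minimax risk is at least $\delta^2/16$.
- *Assouad's bound.* Consider all subset sums of $k$ disjointly supported functions of $L^2$ norm $\delta$. If adding or removing one function changes the data law by at most $1/2$ in total variation, the minimax risk is at least $k\delta^2/16$.

Our main error model is

$$\epsilon_{ij}=ab_iz_j+\sigma\eta_{ij}, \tag{8}$$

where the $b_i$ and $\eta_{ij}$ are independent $N(0,1)$ variables, independent of the times. Here $a>0$ is a constant with $a^2\le1/(\kappa^2+2)$, and later constants may depend on it. Model (8) satisfies (E.1)–(E.3) if $\sigma\le a\tau$. If we instead take $b_1=\dots=b_m$, it satisfies (E.1) and (E.2).

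Let $\chi$ be infinitely differentiable and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $h\le d_0$, and with $z_0=0$, define the staircase

$$S_h(t)=\sum_{j=1}^n(z_j-z_{j-1})\,\chi\left(\frac{t-s_{j-1}}h\right).$$

**Lemma 3** *We have $S_h(0)=0$, $\|S_h\|_2>1/5$ and $\|S_h\|_{(p)}\le C\{1+1/(nh^p)\}$. For $t\in I_j$, $|S_h(t)-z_j|\le\kappa/n$, and $S_h(t)=z_j$ if $t\ge s_{j-1}+h$.*

**Proof of Lemma 3:** On $I_j$, the function rises from $z_{j-1}$ to $z_j$ within distance $h$ of the left endpoint, and then stays constant. On the right half of $I_j$ it equals $z_j\ge s_j/2$. Hence $\|S_h\|_2^2\ge\sum_j|I_j|s_j^2/8\ge1/24$.

For $k\ge1$, $|S_h^{(k)}|\le C_k/(nh^k)$. If $p>1$, the Hölder bound follows from

$$|S_h^{(\ell)}(x)-S_h^{(\ell)}(y)|\le\frac C{nh^\ell}\min\left(1,\frac{|x-y|}h\right).$$

If $p\le1$, use the derivative bound when $|x-y|\le h$. Otherwise use $|S_h(x)-S_h(y)|\le|x-y|+C/n$. ∎

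**Lemma 4** *Under (8) with $\sigma=a\tau$, the minimax risk over $\Sigma_p$ is at least $c\min\{1/m,J(\tau)\}$. If $b_1=\dots=b_m$, it is at least $c\min\{1,J(\tau)\}$.*

**Proof of Lemma 4:** Put

$$h_*=\{\tau^2/(mn^2)\}^{1/(2p+1)},\qquad h=\min(h_*,d_0). \tag{9}$$

Then $\tau^2/(mh)\asymp J(\tau)$ and $\tau^2/(mh_*)=n^2h_*^{2p}$. Let $S=S_h$ if $h_*\le d_0$, and $S(t)=t$ otherwise. We compare $\mu=0$ with $\mu=\theta S$, where $\theta^2=c_1\min\{1/m,J(\tau)\}$. For small $c_1$, Lemma 3 shows that $\theta S\in\Sigma_p$.

Write $e_{ij}=S(t_{ij})-z_j$. In both cases $\sum_{i,j}\mathrm Ee_{ij}^2\le Cmh$. Under the alternative,

$$Y_{ij}=a(b_i+\theta/a)z_j+\sigma\eta_{ij}+\theta e_{ij}. \tag{10}$$

Given the times, this is a translation of the Gaussian variables $b_i$ and $\eta_{ij}$. The Kullback–Leibler divergence is therefore at most $C\theta^2(m+mh/\tau^2)\le Cc_1$. Pinsker's inequality and Le Cam's bound give the first claim.

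With a common $b$, the divergence is at most $C\theta^2(1+mh/\tau^2)$. We then take $\theta^2=c_1\min\{1,J(\tau)\}$. ∎

**Lemma 5** *Fix $m$ and $2/3\le p<1$. Assume (8) with $0\le\sigma\le n^{-p}$, and put*

$$w=\max\big\{n^{-3/2},\ (n^{-3}\sigma^{2-1/p})^{1/(2p+1)}\big\}.$$

*For all large $n$, uniformly in $\sigma$, the minimax risk over $\Sigma_p$ is at least $c\min(1,n^2w^{2p})$.*

**Proof of Lemma 5:** We first construct a random curve that hides the steps of $S_h$. Let $\phi(x)=\min\{1,(2-2|x|)_+\}$ and $d_l=2^{-l}d_0$. Let the $\xi_{kl}$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Set

$$\zeta(t)=c_2\sum_{k=1}^{n-1}\sum_{l\ge0}d_l^p\,\xi_{kl}\,\phi\left(\frac{t-s_k}{d_l}\right).$$

For fixed $l$, the summands have disjoint interiors of support. Since $0<p<1$,

$$|\zeta(x)-\zeta(y)|\le2c_2\sum_{l\ge0}\min(d_l^p,d_l^{p-1}|x-y|)\le Cc_2|x-y|^p.$$

Fix $c_2$ so that $\|\zeta\|_{(p)}\le1/2$. Also, $\zeta(0)=0$ and $\sup|\zeta|\le Cn^{-p}$.

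Note that $w\le1/n$. Put $h=c_1w$ and $\theta=c_3\min(1,nh^p)$. We take $c_1,c_3$ small enough that $h\le d_0/2$, $\kappa\theta/n\le h^p$ and $\|\theta S_h\|_{(p)}\le1/2$. Below, $C$ does not depend on $c_1$ or $c_3$.

Let $P_0$ and $P_1$ be the data laws under the priors $\mu=\zeta$ and $\mu=\zeta+\theta S_h$. Both priors are supported in $\Sigma_p$. Let $P_1'$ be the law of the times together with

$$Y_{ij}=ab_iz_j+\sigma\eta_{ij}+\zeta(t_{ij})+\theta e_{ij},\qquad e_{ij}=S_h(t_{ij})-z_j.$$

The translation of $b_i$ in (10) gives $\mathrm{TV}(P_1,P_1')\le\theta\sqrt m/a\le Cc_3$.

To compare $P_0$ and $P_1'$, condition on the times and the $b_i$, and subtract $ab_iz_j$. The observations split into independent blocks: one for each cell $(s_k-d_0,s_k+d_0)$, $1\le k<n$, and one for the remaining times. The last block has the same law under both hypotheses unless a time falls in $(0,h)$. This event has probability at most $\kappa mnh\le Cc_1$.

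For cell $k$, let $\mathcal H_k^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance between the two conditional laws. Let $Z_k$ be the event that some time lies in $(s_k,s_k+h)$. Outside $Z_k$, we have $\mathcal H_k=0$. Let $\rho_k\le\kappa/n$ be the second smallest distance from $s_k$ among the $2m$ times in $I_k\cup I_{k+1}$. Since $|\theta e_{ij}|\le h^p$, three bounds hold on $Z_k$:

1. Always, $\mathcal H_k^2\le2$.
2. If $\sigma>0$, translating the $\eta_{ij}$ gives $\mathcal H_k^2\le mh^{2p}/\sigma^2$.
3. If $\rho_k\ge4h$, then $\mathcal H_k^2\le Ch^{2p}/\rho_k^{2p}$.

To prove the third bound, note that exactly one time then lies in $(s_k,s_k+h)$. Choose the largest $d_l\le\rho_k$. It satisfies $d_l\ge2h$ and $d_l\ge c\rho_k$. The bump $\phi\{(t-s_k)/d_l\}$ equals one at that time and zero at all the others. The change in the block is thus reproduced by translating $\xi_{kl}$ by at most $h^p/(c_2d_l^p)$. The square root of the density of $\xi_{kl}$ has a weak derivative of squared $L^2$ norm $\pi^2/4$. A translation by $x$ therefore costs at most $\pi^2x^2/4$ in squared Hellinger distance, which proves the bound.

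With $\lambda=\max(4h,\sigma^{1/p})$, the three bounds combine into

$$\mathcal H_k^2\le C\,1_{Z_k}\,h^{2p}\max(\rho_k,\lambda)^{-2p}.$$

If $Z_k$ occurs and $\rho_k\le x$, one time lies in $(s_k,s_k+h)$ and a different time lies within $x$ of $s_k$. Independence gives $P(Z_k,\ \rho_k\le x)\le Cn^2hx$. Summing over dyadic ranges of $\rho_k$ and using $2p>1$,

$$\mathrm E\sum_k\mathcal H_k^2\le Cnh^{2p}\sum_{l\ge0}(2^l\lambda)^{-2p}\,n^2h\,2^{l+1}\lambda\le Cn^3h^{2p+1}\lambda^{1-2p}.$$

The right side is at most $Cn^3h^2$. If $\sigma>0$, it is also at most $Cn^3h^{2p+1}\sigma^{1/p-2}$. By the definition of $w$, one of these two quantities is at most $Cc_1^2$.

Squared Hellinger distance is subadditive over independent blocks, and Hellinger distance bounds total variation. Hence $\mathrm{TV}(P_0,P_1')\le Cc_1$. We can now fix $c_1,c_3$ so that $\mathrm{TV}(P_0,P_1)\le1/2$.

Finally, $\theta\ge cn^{1-3p/2}$, which is of larger order than $n^{-p}$. For large $n$, the supports of the priors are therefore at distance at least $\theta/5-Cn^{-p}\ge\theta/6$. Le Cam's bound finishes the proof. ∎

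**Proof of Theorem 3:** Take $d=d_0$ and $h$ as in (9). Since $\mathrm ET^2\le\tau^2$ and $\tau\ge n^{-q}$, Theorem 1 bounds the risk by $C\{n^2h^{2p}+\tau^2/(mh)\}\le CJ(\tau)$. The zero estimator has risk at most one. Together with Lemma 4, this determines $R^*$.

Put $u=\{\tau^2/(mn)\}^{1/(2p+1)}$. Under (E.3), $\mathrm E\bar\epsilon_j^2\le1/m$. By Lemma 1, $\tilde\mu$ with bandwidth $\min(d_0,u)$ has risk at most $C(1/m+u^{2p})$. Choosing the better of $\tilde\mu$ and $\hat\mu$ gives the upper bound on $R$.

Lemma 4 gives the first term of the lower bound. For the second, take $\epsilon_{ij}=\tau\eta_{ij}/2$ and $\lfloor1/u\rfloor$ disjoint smooth bumps of width $u$ and height $c_1u^p$. For small $c_1$, all their subset sums lie in $\Sigma_p$. An interval of length $u$ contains at most $\kappa mnu$ times on average. Neighbouring sums thus have divergence at most $Cc_1^2mnu^{2p+1}/\tau^2=Cc_1^2$. Assouad's bound gives $R\ge cu^{2p}$. ∎

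**Proof of Theorem 2:** If $\tau\ge n^{-q}$, then $\Psi_n(\tau)\asymp\min\{1,J(\tau)\}$ for fixed $m$. The result follows from Lemma 4 and the upper bound in Theorem 3.

It remains to consider $p<1$ and $1/n\le\tau<n^{-p}$. Here $n\tau^2\le(n\tau^{2p})^{2/(2p+1)}$, so

$$\Psi_n(\tau)\asymp\min(1,Q),\qquad Q=(n^{1-p}\tau^{2p-1})^{2/(2p+1)}.$$

If $Q\ge1$, which always holds when $p\le2/3$, the zero estimator gives the upper bound. Otherwise put

$$h^\circ=(n^{-3}\tau^{2-1/p})^{1/(2p+1)},\qquad h=\frac{h^\circ}{2\kappa},\qquad d=\frac{\tau^{1/p}}{2\kappa}.$$

We have $n^2(h^\circ)^{2p}=Q<1$, so $(h^\circ)^p<1/n\le\tau$, and (H.1) holds. Both terms in the expectation of (5) are at most $CQ$. The claim about unknown $f$ follows from the last part of Theorem 1.

For the lower bound when $p>2/3$, apply Lemma 5 with $\sigma=a\tau$. When $p\le2/3$, use $\Sigma_p\supset\Sigma_{2/3}$ and apply Lemma 5 with smoothness $2/3$ and $\sigma=0$. This gives a positive constant. The finitely many remaining values of $n$ are covered by Lemma 4. ∎

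**Proof of Corollary 1:** We need one further lemma.

**Lemma 6** *For either process, there is $a>0$ such that, for all $n$ and $y\in\mathbb R^n$,*

$$\operatorname{var}\Big\{\sum_jy_jX(z_j)\Big\}\ge a^2\Big\{\Big(\sum_jy_jz_j\Big)^2+n^{-2H}\sum_jy_j^2\Big\}.$$

**Proof of Lemma 6:** Call the variance $V$. The spectral representation gives

$$V=\int\Big|\sum_jy_jE_j(\omega)\Big|^2\varphi(\omega)\,d\omega,\qquad \varphi(\omega)\ge c(1+|\omega|)^{-2H-1}.$$

Here $E_j(\omega)=e^{\mathrm i\omega z_j}$ in the Matérn case, and $E_j(\omega)=e^{\mathrm i\omega z_j}-1$ in the fractional Brownian case.

Let $\psi$ be smooth and compactly supported, with $\psi(0)=0$. Fourier inversion gives $\psi(z_j)=\int\hat\psi E_j$ in both cases. By the Cauchy–Schwarz inequality,

$$\Big\{\sum_jy_j\psi(z_j)\Big\}^2\le CV\int|\hat\psi(\omega)|^2(1+|\omega|)^{2H+1}d\omega. \tag{11}$$

A fixed $\psi$ equal to $x$ on $[0,1]$ gives $V\ge c(\sum_jy_jz_j)^2$.

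Next take $\psi(x)=\sum_jy_j\psi_0\{(x-z_j)/d_0\}$, where $\psi_0$ is smooth, supported in $(-1,1)$, and satisfies $\psi_0(0)=1$. The summands have disjoint supports. For an integer $k\ge H+1/2$,

$$(1+|\omega|)^{2H+1}\le Cn^{2H+1}\{1+(\omega/n)^{2k}\}.$$

By Plancherel's identity, the integral in (11) is at most $Cn^{2H}\sum_jy_j^2$. Hence $V\ge cn^{-2H}\sum_jy_j^2$. Averaging the two lower bounds proves the lemma. ∎

After decreasing $a$ if necessary, Lemma 6 shows that the errors have the law of (8) plus independent Gaussian noise. This holds both with $\sigma=an^{-H}$ and with $\sigma=0$. Adding noise of known law cannot decrease the minimax risk. The lower bounds in the proof of Theorem 2 therefore apply with $\tau=n^{-H}$ when $H<1$. For every $H$, Lemma 5 also gives a positive lower bound when $p\le2/3$.

Conversely, the spectral representation gives $\mathrm E\{X(z_{j+1})-X(z_j)\}^2\le Cn^{-2H'}$ whenever $0<H'\le H$ and $H'<1$. For $H<1$, Theorem 2 yields the rate $\Psi_n(n^{-H})\asymp n^{-\max(\beta,0)}$. Solving $\beta>0$ gives the stated threshold. For $H\ge1$ and $p>2/3$, choose $H'$ sufficiently close to one. ∎

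**Proof of Theorem 4:** Let $T_1^2=T^2+n^{-2q}$. Since $|D_{ik}-(\epsilon_{i,k+1}-\epsilon_{ik})|\le Cn^{-q}$, we have $cT_1\le\hat\tau\le CT_1$ for every configuration of times.

Given $\epsilon$, the bandwidth $\hat h$ thus belongs to a nonrandom set of at most $C$ grid values. Each is comparable to the bandwidth (9) with $T_1$ in place of $\tau$. Bound the loss at $\hat h$ by the sum of the losses over this set. Theorem 1 then bounds the conditional risk by $CJ(T_1)$.

The function $J$ is increasing and concave in $\tau^2$, and $\mathrm ET_1^2\le2\tau^2$. Jensen's inequality gives the bound $CJ(\tau)$. Truncation does not increase the loss and bounds it by four. ∎

**Proof of Theorem 5:** Theorem 2 gives $\mathrm E\|\hat r_A-r_A\|_2^2\le C_0\Psi_n(\tau)$. Part (i) follows from Markov's inequality and the triangle inequality.

For (ii), use the pairs of hypotheses in the proof of Theorem 2 for $\mu_A$. In Lemma 4, put $\mu_B=0$ under both hypotheses. In Lemma 5, put $\mu_B=\zeta$ under both, using the same $\zeta$ as in group A. Define $\rho_k$ from the times of all $2m$ subjects, and set $e_{ij}=0$ in group B. The three Hellinger bounds and the probability bound remain valid, with $2m$ in place of $m$.

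In each case the two laws are within $1/2$ in total variation. Under the null hypothesis $r_A=0$, and under the alternative $\|r_A\|_2^2\ge\theta^2/100\ge c_0\Psi_n(\tau)$. ∎

## REFERENCES

Cai, T.T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* **39**, 2330–2355.

Datta, A. and Stein, M.L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Transactions on Information Theory* **45**, 1735–1741.

Ferreira, E., Núñez-Antón, V. and Rodríguez-Póo, J. Two-stage nonparametric regression for longitudinal data. Manuscript, Universidad del País Vasco and Universidad de Cantabria.

Fraiman, R. and Meloche, J. (1994). Smoothing dependent observations. *Statistics and Probability Letters* **21**, 203–214.

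Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* **69**, 201–209.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications* **36**, 339–351.

Hart, J.D. and Wehrly, T.E. (1986). Kernel regression estimation using repeated measurements data. *Journal of the American Statistical Association* **81**, 1080–1088.

Linton, O. and Nielsen, J.P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82**, 93–100.

McArdle, J.J. and Woodcock, R.W. (1997). Expanding test-retest designs to include developmental time-lag components. *Psychological Methods* **2**, 403–435.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* **48**, 3589–3618.

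Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* **7**, 633–655.
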